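\documentclass[11pt,a4paper]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[margin=28mm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\vb}{\vspace{3mm}}
\newcommand{\OU}{\mbox{\sc ou}}
\newcommand{\ROU}{\mbox{\sc rou}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\WW}{\mathbb{W}}
\newcommand{\tu}{\tilde u}

\newcommand{\proofname}{{\bf Proof}}
\newenvironment{proof}[1][\proofname]{\par \normalfont \trivlist
 \item[\hskip\labelsep\itshape #1]\ignorespaces
}{%
 \hspace*{\fill}$\Box$ \endtrivlist
}

\begin{document}
\title{An isoperimetric inequality for the law of the idle process\\ of a stationary reflected Ornstein-Uhlenbeck process}
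\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract} \noindent
An isotropic Ornstein-Uhlenbeck process in $\rr^d$ is normally reflected in a Lipschitz domain of given Gaussian measure and finite Gaussian surface area, and is started in equilibrium. We prove that at every time its idle process, or boundary local time, is smallest in the increasing concave order when the domain is a half-space. This order cannot be replaced by the usual stochastic order. The comparison extends to strongly convex potentials, and bounded initial, running and terminal costs can be added under monotonicity and Lipschitz conditions. For stationary reflected Brownian motion in dimension $d\geq 2$ the extremal domain is the ball.
\end{abstract}

\section{Introduction}

Reflected Ornstein-Uhlenbeck ($\ROU$) processes approximate queues with reneging \cite{WG} and many-server loss systems. In these models the process that does the reflecting records unused capacity or lost work. Huang, Mandjes and Spreij \cite{HMS} proved a central limit theorem for it when there are two boundaries, and Mandjes and Spreij \cite{MS} did so for one boundary. Glynn and Wang \cite{GW} treat general additive functionals of reflecting diffusions.

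In dimension one such limit theorems come with explicit constants. In higher dimensions the law of the idle process depends on the whole geometry of the domain. It has a spectral representation \cite{Gre}, and there are concentration bounds for certain polyhedral domains \cite{Pal}, but it can rarely be computed. The purpose of this paper is to show that the one-sided process of \cite{MS} gives a sharp bound on this law, in every dimension and at every finite time.

\vb
The one-sided $\ROU$ process, with parameters $\alpha\in\rr$ and $\gamma,\sigma>0$, solves
\begin{equation}\label{eq:rou}
\dd Y_t=(\alpha-\gamma Y_t)\,\dd t+\sigma\,\dd W_t+\dd L_t,\qquad Y_t\geq 0,
\end{equation}
where the idle process $L$ starts at zero and increases only when $Y=0$. We compare it with a diffusion that is reflected along the inward unit normal $\mathbf n$ of a domain $D\subset\rr^d$,
\begin{equation}\label{eq:roud}
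\dd X_t=-\nabla\Psi(X_t)\,\dd t+\sigma\,\dd W_t+\mathbf n(X_t)\,\dd L^D_t .
\end{equation}
Here $W$ is $d$-dimensional, and $\Psi$ is smooth on $\rr^d$ with $\nabla^2\Psi\geq\gamma\,\mathrm{Id}$. The isotropic $\OU$ process corresponds to $\Psi(x)=\gamma|x-x_0|^2/2$. Let $\pi$ be the probability measure on $\rr^d$ with density proportional to $\exp(-2\Psi/\sigma^2)$. We assume that $D$ has a locally Lipschitz boundary of finite $\pi$-surface area, and we choose $\alpha$ such that
\begin{equation}\label{eq:match}
\pi(D)=\Phi\Big(\frac{\alpha}{\sqrt{\sigma^2\gamma/2}}\Big),
\end{equation}
with $\Phi$ the standard normal distribution function. This says that, without reflection, the two processes would spend the same fraction of time in $D$ and in $(0,\infty)$ respectively. We prove that if $X$ and $Y$ are stationary, then
\begin{equation}\label{eq:main}
\ee\,\varphi(L^D_T)\geq\ee\,\varphi(L_T)\quad\mbox{for every $T>0$ and every nondecreasing concave $\varphi$.}
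\end{equation}

For integrable random variables we write $\xi\succeq\xi'$ if $\ee\varphi(\xi)\geq\ee\varphi(\xi')$ for all nondecreasing concave $\varphi$. This is the increasing concave order, also called second order stochastic dominance. It is equivalent to $\ee(k-\xi)^+\leq\ee(k-\xi')^+$ for all $k\in\rr$, and also to the existence of a coupling with $\ee[\xi'\,|\,\xi]\leq\xi$; see \cite[Section 4.A]{SS}.

\vb
Section~\ref{sec:prev} describes the known results closest to \eqref{eq:main} and the obstacles to extending their proofs. In Section~\ref{sec:new} we prove a general comparison theorem, which turns an isoperimetric inequality for sets into an inequality between laws of additive functionals. From it we derive \eqref{eq:main}, with the cases of equality for the $\OU$ process and strictly concave $\varphi$. We also show that concavity cannot be dropped, and we give the corresponding result for reflected Brownian motion.

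\section{Previous results}\label{sec:prev}

Let $p_Y$ be the invariant density of $Y$ and $\bar F_Y$ its tail. Put $q_L=\frac{\sigma^2}{2}p_Y(0)$, and let $h$ satisfy $h'=p_Y(0)\bar F_Y/p_Y$. Following the martingale method of \cite{ZG}, it is shown in \cite{MS} that
\begin{equation}\label{eq:ms}
L_t-q_Lt=h(Y_t)-h(Y_0)-\sigma\int_0^th'(Y_s)\,\dd W_s ,
\end{equation}
and hence that $(L_t-q_Lt)/\sqrt t$ converges weakly to $N(0,\tau^2)$, where $\tau^2=\sigma^2\int_0^\infty (h')^2p_Y$.

The stationary idleness rate of \eqref{eq:roud} is $\sigma^2/2$ times the $\pi$-surface area of $D$ divided by $\pi(D)$. For $\varphi(x)=x$, inequality \eqref{eq:main} is therefore the Gaussian isoperimetric inequality in the form of Bakry and Ledoux \cite{BL}, which we use as an input. At the other extreme, $\varphi(x)=\min(x/k,1)$ with $k\downarrow0$ gives the probability of reaching the boundary before time $T$. Inequalities for such exit probabilities are due to Borell \cite{Bor} for the $\OU$ process; see \cite{BS} for Brownian motion.

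For $\varphi(x)=-e^{-\beta x}$ with $\beta>0$ one meets the Robin boundary condition. The decay rate of $\ee\exp(-\beta L^D_T)$ as $T\to\infty$ is the bottom of the Robin spectrum. Bossel \cite{Bos} and Daners \cite{Dan} proved that the ball minimizes it for the Laplacian, and Chiacchio and Gavitone \cite{CG} proved that the half-space does so for the $\OU$ operator. The integral over $T$ gives the Robin torsional rigidity, for which see \cite{BG,ANT} and the recent pointwise comparisons \cite{T1,T2}.

These results concern a limit or a time integral of the Laplace transform of $L^D_T$. Even a comparison of Laplace transforms for all $T$ and $\beta$ would not give \eqref{eq:main}, because the Laplace transform order is strictly weaker than $\succeq$; see \cite[Section 5.A]{SS}.

\vb
The usual route to such comparisons, due to Talenti \cite{Tal} and in the parabolic case to Bandle \cite{Ban}, applies the isoperimetric inequality to the level sets of the solution of a differential equation. Here it runs into two problems. The level sets touch $\partial D$, and the gradient of the solution controls only the interior part of their perimeter. Moreover, Bossel's way of recovering the remaining part uses the linearity of the Robin condition. For a general $\varphi$ the accumulated idleness has to be carried as an extra variable, in which there is no diffusion.

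We apply the isoperimetric inequality to different sets. Given $X_t=x$, the amounts of idleness before and after time $t$ are independent. In terms of their quantile levels $(s,r)$, the event $\{L^D_T\leq k\}$ becomes a subset $\Gamma(t,x)$ of the unit square. The measure of $\{x:(s,r)\in\Gamma(t,x)\}$ turns out to satisfy a conservation law in $(t,s,r)$. Its two fluxes control the interior perimeter of this set, while the part of the perimeter on $\partial D$ integrates to the expected idleness on the event. A comparison with the one-dimensional process forwards in time charges the boundary part with a weight between $0$ and $2$. The same comparison backwards in time charges it with $2$ minus that weight, and the average of the two is sharp.

\section{The comparison theorems}\label{sec:new}

We work with diffusion coefficient $\sqrt2$ and return to the parameters of \eqref{eq:rou} in Theorem~\ref{thm:ou}. For functions of several variables, the subscripts $t,s,r,y,\rho,\ell$ denote partial derivatives.

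\subsection{The setting}\label{sec:set}

Let $Q\in C^\infty(\rr^d)$, and let $D\subset\rr^d$ be a nonempty open set with locally Lipschitz boundary. Put $\nu=e^{-Q}\dd x$ on $D$ and $\nu_\partial=e^{-Q}\dd\mathcal H^{d-1}$ on $\partial D$. We assume that $M:=\nu(D)$ and $\nu_\partial(\partial D)$ are finite.

Let $X$ be the diffusion on $\bar D$ associated with the regular Dirichlet form $\int|\nabla h|^2\dd\nu$ on $H^1(D,\nu)$. Let $L^D$ be its continuous additive functional with Revuz measure $\nu_\partial$. This is the standard construction of the normally reflected diffusion
\[
\dd X_t=-\nabla Q(X_t)\,\dd t+\sqrt2\,\dd W_t+\mathbf n(X_t)\,\dd L^D_t,
\]
see \cite{BH,FOT}, and \eqref{eq:roud} is understood in the same sense. The process is conservative and reversible with respect to $\nu/M$. We write $\ee_x$ for a start in $x$ and $\ee$ for the stationary regime. In particular $\ee L^D_T=T\nu_\partial(\partial D)/M$.

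The comparison process lives on an interval $(\rho_0,\rho_1]$ with $-\infty\leq\rho_0<\rho_1<\infty$. Let $w$ be smooth and positive there, with $w(\rho_0+)=0$ and $\int w=M$, and suppose that $b:=w'/w$ is nonincreasing. Let $R$ be the solution of
\[
\dd R_t=b(R_t)\,\dd t+\sqrt2\,\dd B_t-\dd L^*_t,
\]
reflected at $\rho_1$, where $B$ is a Brownian motion. We assume that $R$ does not reach $\rho_0$. It is reversible with invariant density $w/M$. Since $R\leq\rho_1$ and $b(R)\geq b(\rho_1)$,
\begin{equation}\label{eq:low}
L^*_t\geq R_0-\rho_1+b(\rho_1)t+\sqrt2B_t .
\end{equation}
We mostly use the coordinate $y=\int_{\rho_0}^\rho w\in(0,M]$, and we use the same symbol for a function of $\rho$ and of $y$. Put $I(y)=w(\rho)$ and $I(0)=0$. Then $I$ is continuous on $[0,M]$, $\partial_\rho=I\partial_y$, and the generator of $R$ is $\partial_y(I^2\partial_y)$.

The two processes are linked only by the isoperimetric assumption
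\begin{equation}\label{eq:iso}
\int_{\partial^*A}e^{-Q}\,\dd\mathcal H^{d-1}\geq I(\nu(A))
\end{equation}
for all $A\subset D$ of locally finite perimeter, where $\partial^*A$ is the reduced boundary in $\rr^d$. Let $\VV$ be the Hilbert space of functions in $H^1(D,\nu)$ whose trace lies in $L^2(\nu_\partial)$. If $h\in\VV$ and $0\leq h\leq 1$, then \eqref{eq:iso} and the coarea formula for the extension of $h$ by zero give
\begin{equation}\label{eq:fiso}
\mathcal I(h):=\int_0^1I(\nu(h>z))\,\dd z\leq\int|\nabla h|\,\dd\nu+\int h\,\dd\nu_\partial .
\end{equation}

Finally we introduce the costs. Let $f,c,g$ be bounded Borel functions on $\bar D$. Let $f^*,c^*,g^*$ be bounded nondecreasing functions on $(\rho_0,\rho_1]$ such that
\begin{equation}\label{eq:lip}
\mbox{$f^*$ and $g^*$ are $1$-Lipschitz in $\rho$, and $c^*+b$ is nonincreasing.}
\end{equation}
Fix $T>0$ and put
\begin{align*}
K_t&=L^D_t+\int_0^tc(X_s)\,\dd s, & C&=f(X_0)+K_T+g(X_T),\\
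K^*_t&=L^*_t+\int_0^tc^*(R_s)\,\dd s, & C^*&=f^*(R_0)+K^*_T+g^*(R_T).
\end{align*}
For \eqref{eq:main} one takes all six functions equal to zero. By reversibility, $(X_0,K_T,X_T)$ and $(X_T,K_T,X_0)$ have the same stationary law, and likewise for $R$. We write $\bar f(y)=\int_0^yf^*\,\dd y'$, and define $\bar c$ and $\bar g$ in the same way.

\subsection{Main results}

In the four lemmas below we assume that
\begin{equation}\label{eq:norm}
\mbox{$f^*,c^*,g^*$ are smooth with infimum $0$, and $f,c,g\geq0$.}
\end{equation}
This restriction is removed in the proof of Theorem~\ref{thm:gen}. We fix $k>0$, $\varepsilon>0$, and a smooth distribution function $\Theta$ that vanishes on $(-\infty,0]$, is positive on $(0,\infty)$, and equals $1$ on $[\varepsilon,\infty)$.

We start with the one-dimensional process. Define
\[
v(t,y,\ell)=\ee_y\,\Theta\big(\ell-K^*_t-f^*(R_t)\big),\qquad U(t,y,\ell)=\int_0^yv(t,y',\ell)\,\dd y' .
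\]

\begin{lemma}\label{lemma:v}
For $t>0$, $0<y<M$ and $\ell>0$ the function $v$ is smooth, and
\begin{equation}\label{eq:v}
0<-I(y)v_y\leq v_\ell,\qquad U_t=I(y)^2v_y-\int_0^yc^*v_\ell\,\dd y' .
\end{equation}
In particular $U_t$ is bounded.
\end{lemma}

\begin{proof}
All $\ell$-derivatives of $v$ are bounded. Each of them satisfies the backward equation
\begin{equation}\label{eq:back}
v_t=v_{\rho\rho}+bv_\rho-c^*v_\ell=(I^2v_y)_y-c^*v_\ell
\end{equation}
in the sense of distributions. Treating $c^*v_\ell$ as a source term, we get smoothness from interior parabolic regularity.

Let $R$ and $\hat R$ start at $\rho<\hat\rho$ and be driven by the same Brownian motion. Until they meet we have $R<\hat R\leq\rho_1$, so that $R$ is not reflected, and afterwards they coincide. Hence the three terms on the left of
\[
(\hat R_t-R_t)+\int_0^t\big(b(R_s)-b(\hat R_s)\big)\,\dd s+(\hat L^*_t-L^*_t)=\hat\rho-\rho
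\]
are nonnegative. By \eqref{eq:lip}, replacing $R$ by $\hat R$ increases $K^*_t+f^*(R_t)$ by an amount between $0$ and $\hat\rho-\rho$. It follows that $0\leq-v_\rho\leq v_\ell$. In particular $I^2v_y\to0$ uniformly as $y\downarrow0$, and integration of \eqref{eq:back} gives the formula for $U_t$.

It remains to show that $v_\rho\neq0$. For fixed $\ell>0$ the function $z=v_\rho\leq0$ satisfies
\[
z_t-z_{\rho\rho}-bz_\rho-b'z=-(c^*)'v_\ell\leq0 .
\]
If it vanishes at an interior point at time $t$, then by the strong maximum principle $v$ does not depend on $\rho$ during $[0,t]$. Since $c^*(\rho_0+)=f^*(\rho_0+)=0$, equation \eqref{eq:back} then gives $v(t,\cdot,\ell)=\Theta(\ell)$. This is impossible, as $v(t,y,\ell)\leq\Theta(\ell)\,\pp_y(L^*_t<\ell)<\Theta(\ell)$ by \eqref{eq:low}.
\end{proof}

The next lemma is the central step. It concerns a conservation law on the square $\Sigma=[0,1]^2$, with coordinates $(s,r)$, and does not involve $D$.

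\begin{lemma}\label{lemma:square}
Let $F,G\in L^1(0,T;C^2(\Sigma))$ be nonnegative, with $F=0$ for $s\in\{0,1\}$ and $G=0$ for $r\in\{0,1\}$. Let $m:[0,T]\to C^1(\Sigma)$ satisfy
\[
m(t)=m(0)+\int_0^t(F_s-G_r)\,\dd t',\qquad 0<m<M,\qquad m_s\leq0,\qquad m_r\leq0 .
\]
Put $a_1=\sqrt{F|m_s|}$, $a_2=\sqrt{G|m_r|}$ and $p=\int_\Sigma m$, which does not depend on $t$. Then
\begin{equation}\label{eq:square}
kp-M\,\ee(k-C^*)^+\leq\int_\Sigma\big[\bar f(m(0))+\bar g(m(T))\big]+\int_0^T\!\!\int_\Sigma\big[\bar c(m)+(I(m)-a_1-a_2)^+\big].
\end{equation}
\end{lemma}

\begin{proof}
Define
\begin{align*}
\Lambda(t,s,r,\ell)&=\int_s^1m(t,s',r)\,\dd s'-\int_0^M(v(t,y,\ell)-s)^+\,\dd y,\\
Z(t,r,\ell)&=\max_{0\leq s\leq1}\Lambda(t,s,r,\ell),\qquad\mathcal N(t)=\int_0^k\!\!\int_0^1Z(t,r,\ell)\,\dd r\,\dd\ell .
\end{align*}
Let $S=S(t,r,\ell)$ be the largest maximizer, and put $\mu=m(t,S,r)$. The function $S$ is upper semicontinuous, hence Borel.

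\medskip\noindent{\it Step 1: the maximizer.}
If $s=v(t,y,\ell)$, the second integral in $\Lambda$ equals $U(t,y,\ell)-sy$, because $v$ is nonincreasing in $y$. This choice of $s$ shows that
\begin{equation}\label{eq:Zlow}
Z(t,r,\ell)+U(t,y,\ell)\geq\int_0^1\min(m(t,s,r),y)\,\dd s,\qquad0\leq y\leq M .
\end{equation}
Let $t,\ell>0$. By Lemma~\ref{lemma:v} the derivative
\[
\Lambda_s=|\{y:v(t,y,\ell)>s\}|-m(t,s,r)
\]
is continuous in $s$, positive at $s=0$ and negative at $s=1$. So it vanishes at $S$, which means that
\begin{equation}\label{eq:contact}
v\big(t,m(t,S,r),\ell\big)=S .
\end{equation}
Since $\Lambda_s$ is nondecreasing in $r$ and in $\ell$, so is $S$; this is the monotonicity principle of \cite{Top}. Consequently $\mu$ is nonincreasing in $\ell$.

For fixed $(r,\ell)$ the function $Z$ is absolutely continuous in $t$, and for fixed $(t,r)$ it is Lipschitz in $\ell$. As $Z\geq\Lambda$ with equality at $s=S$, their derivatives agree there whenever both exist. Near $s=S$ the equation $v=s$ has a smooth solution $y$, at which $U-sy$ is stationary in $y$. With \eqref{eq:v} and $F(t,1,r)=0$ we obtain, for almost every $\ell$ and almost every $t$ respectively,
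\begin{align}
Z_\ell&=-U_\ell(t,\mu,\ell),\label{eq:Zl}\\
Z_t&=I(\mu)^2|v_y(t,\mu,\ell)|-F(t,S,r)-\int_S^1G_r\,\dd s+\int_0^\mu c^*v_\ell\,\dd y.\label{eq:Zt}
\end{align}
In Steps 2 and 3 we fix $t>0$ and integrate the right-hand side of \eqref{eq:Zt} over $r$ and $\ell$.

\medskip\noindent{\it Step 2: the running cost.}
Fix $r$ and $y\in(0,M)$. The set of $\ell\in(0,k]$ with $\mu>y$ is an interval with endpoints $0$ and $\ell_0$, possibly empty. At $\ell=0$ we have $U=0$ and $Z=\int_0^1m\,\dd s$. Hence \eqref{eq:Zl} and \eqref{eq:Zlow} give
\[
\int_0^{\ell_0}\!\!\int_y^\mu v_\ell\,\dd y'\,\dd\ell=\int_0^1m\,\dd s-Z(t,r,\ell_0)-U(t,y,\ell_0)\leq\int_0^1(m-y)^+\,\dd s .
\]
Integration against $\dd c^*(y)$ yields
\begin{equation}\label{eq:run}
\int_0^k\!\!\int_0^\mu c^*v_\ell\,\dd y\,\dd\ell\leq\int_0^1\bar c(m)\,\dd s .
\end{equation}

\medskip\noindent{\it Step 3: the fluxes.}
The function $S$ may jump, so we use the following one-sided change of variables. If $\psi$ is a nondecreasing map from an interval to $[0,1]$, with almost everywhere derivative $\psi'$, and $H\geq0$ is Borel, then
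\begin{equation}\label{eq:cov}
\int H(\psi)\,\psi'\leq\int_0^1H .
\end{equation}
This is clear for the indicator of an interval, and the general case follows.

For fixed $\ell$ let $r^-(s)=\sup(\{0\}\cup\{r:S(t,r,\ell)<s\})$. Then $r^-(S(t,r,\ell))=r$ wherever $S_r>0$. Fubini's theorem, $G(t,s,0)=0$ and \eqref{eq:cov} give
\[
\int_0^1\!\!\int_S^1G_r\,\dd s\,\dd r=\int_0^1G(t,s,r^-(s))\,\dd s\geq\int_0^1G(t,S,r)\,S_r\,\dd r .
\]
So the integral of the first three terms of \eqref{eq:Zt} is at most the integral of
\[
J:=I^2|v_y|-F-GS_r .
\]
Here and below $m,F,G,a_1,a_2$ are evaluated at $(t,S,r)$, $v$ at $(t,\mu,\ell)$, and $I$ at $\mu$.

At almost every $(r,\ell)$ both partial derivatives of $S$ exist, and we may differentiate \eqref{eq:contact}. With $\eta=v_ym_s\geq0$ the result is
\[
(1-\eta)S_\ell=v_\ell,\qquad(1-\eta)S_r=|v_y|\,|m_r| .
\]
As $v_\ell>0$ and $S_\ell\geq0$, we have $\eta<1$, and
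\[
J=\frac{S_\ell}{v_\ell}\Big[(1-\eta)\big(I^2|v_y|-F\big)-|v_y|\,a_2^2\Big].
\]
We claim that
\[
(1-\eta)\big(I^2|v_y|-F\big)\leq|v_y|\big((I-a_1)^+\big)^2 .
\]
This is trivial if $F\geq I^2|v_y|$. Otherwise $\eta F=|v_y|a_1^2$ shows that $a_1<I$. The claim is then Acz\'el's inequality $(1-\eta)(x_1^2-x_2^2)\leq(x_1-\sqrt\eta\,x_2)^2$, whose two sides differ by $(\sqrt\eta\,x_1-x_2)^2$, for $x_1=I\sqrt{|v_y|}$ and $x_2=\sqrt F$.

By \eqref{eq:v} we have $|v_y|/v_\ell\leq1/I$. Therefore $J\leq S_\ell\,e(t,S,r)$, where $e$ is the function on $[0,T]\times\Sigma$ given by
\begin{equation}\label{eq:e}
e=\frac{\big[((I(m)-a_1)^+)^2-a_2^2\big]^+}{I(m)}=(I(m)-a_1-a_2)^+\Big(1+\frac{a_2-a_1}{I(m)}\Big).
\end{equation}
Applying \eqref{eq:cov} in the variable $\ell$, we find $\int_0^k\int_0^1J\,\dd r\,\dd\ell\leq\int_\Sigma e$. Together with \eqref{eq:run} this proves
\begin{equation}\label{eq:N}
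\mathcal N(T)-\mathcal N(0)\leq\int_0^T\!\!\int_\Sigma\big[\bar c(m)+e\big].
\end{equation}

\medskip\noindent{\it Step 4: the times $0$ and $T$.}
Let $y_0(\ell)=|\{y:f^*(y)+\varepsilon\leq\ell\}|$. Then $v(0,y,\ell)=1$ for $y<y_0(\ell)$, so that
\[
Z(0,r,\ell)\leq\max_s\int_s^1\big(m(0)-y_0(\ell)\big)\,\dd s'\leq\int_0^1\big(m(0)-y_0(\ell)\big)^+\dd s .
\]
Since $\int_0^\infty(m-y_0(\ell))^+\dd\ell=\bar f(m)+\varepsilon m$, we get $\mathcal N(0)\leq\int_\Sigma\bar f(m(0))+\varepsilon p$.

At time $T$ we use \eqref{eq:Zlow} at the point $y_1(\ell)=|\{y:g^*(y)\leq k-\ell\}|$. We have $\int_0^k\min(m,y_1(\ell))\,\dd\ell\geq km-\bar g(m)$. Furthermore, by $\Theta\leq\one_{(0,\infty)}$ and reversibility,
\[
\int_0^kU(T,y_1(\ell),\ell)\,\dd\ell\leq\int_0^M\ee_y\big(k-g^*(y)-K^*_T-f^*(R_T)\big)^+\dd y=M\,\ee(k-C^*)^+ .
\]
Hence $\mathcal N(T)\geq kp-\int_\Sigma\bar g(m(T))-M\,\ee(k-C^*)^+$. We insert both bounds in \eqref{eq:N} and let $\varepsilon\downarrow0$. This gives \eqref{eq:square} with $e$ in the place of $(I(m)-a_1-a_2)^+$.

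\medskip\noindent{\it Step 5: time reversal.}
The functions
\[
\hat m(t,s,r)=m(T-t,r,s),\quad\hat F(t,s,r)=G(T-t,r,s),\quad\hat G(t,s,r)=F(T-t,r,s)
\]
also satisfy the assumptions of the lemma. Apply Steps 1--4 to them with $f^*$ and $g^*$ interchanged, which leaves the law of $C^*$ unchanged. We obtain the same inequality, except that $a_1$ and $a_2$ are interchanged in \eqref{eq:e}. The average of the two inequalities is \eqref{eq:square}.
\end{proof}

We now construct such a conservation law from the process in $D$. For $0\leq t\leq T$ and $0\leq\ell\leq k$ let
\[
u(t,x,\ell)=\ee_x\Theta\big(\ell-K_t-f(X_t)\big),\qquad\tu(t,x,\ell)=\ee_x\Theta\big(k-\ell-K_{T-t}-g(X_{T-t})\big).
\]
Let $\nu_K=c\,\nu+\nu_\partial$ be the Revuz measure of $K$. Put $\WW=L^2(0,T;\VV)\cap H^1(0,T;\VV')$, where the duality $\langle\cdot,\cdot\rangle$ extends the inner product of $L^2(\nu)$.

\begin{lemma}\label{lemma:u}
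As functions of $\ell$, both $u$ and $\tu$ are smooth with values in $\WW\cap L^\infty$. For $h\in\VV$,
\begin{equation}\label{eq:weak}
\begin{split}
\langle u_t,h\rangle&=-\int\nabla u\cdot\nabla h\,\dd\nu-\int u_\ell\,h\,\dd\nu_K,\\
\langle\tu_t,h\rangle&=\int\nabla\tu\cdot\nabla h\,\dd\nu-\int\tu_\ell\,h\,\dd\nu_K .
\end{split}
\end{equation}
\end{lemma}

\begin{proof}
It suffices to consider $u$. First replace $\Theta(\ell)$ by $e^{i\ell}$ for an integer $i\geq1$. Then $u=e^{i\ell}\,\ee_x[e^{-iK_t}e^{-if(X_t)}]$. By the Feynman-Kac formula \cite[Theorem 6.1.1]{FOT}, the semigroup that appears here belongs to the form $\int|\nabla h|^2\dd\nu+i\int h^2\dd\nu_K$ on $\VV$. As $iu=u_\ell$, the assertions hold. They are trivial for $i=0$, so they hold when $\Theta$ is any polynomial in $e^\ell$.

For such $\Theta$, the function $\partial_\ell^nu$ and its trace are bounded by the supremum of $|\Theta^{(n)}|$ on $(-\infty,k]$. Test the equation for $\partial^n_\ell u$ with $\partial^n_\ell u$ itself. Since $\nu$ and $\nu_K$ are finite, this and the equation bound the norm of $\partial_\ell^nu$ in $\WW$ by a constant times the norm of $\Theta$ in $C_b^{n+1}(-\infty,k]$.

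For our actual $\Theta$, the function $z\mapsto\Theta(\log z)$ is smooth on $[0,e^k]$. It is therefore a uniform limit of polynomials, together with all derivatives. The above bounds, applied to differences, allow us to pass to the limit.
\end{proof}

The function $u$ is nondecreasing in $\ell$ and vanishes at $\ell=0$. The function $\tu$ is nonincreasing in $\ell$ and vanishes at $\ell=k$. The curve $\ell\mapsto(u,\tu)$ thus cuts off the region
\[
\Gamma(t,x)=\bigcup_{0\leq\ell\leq k}[0,u(t,x,\ell)]\times[0,\tu(t,x,\ell)]
\]
from the square $\Sigma$. For $\zeta\in C^\infty(\Sigma)$ we have
\begin{equation}\label{eq:area}
\int_\Gamma\zeta=\int_0^k\Big(\int_0^{\tu}\zeta(u,r)\,\dd r\Big)u_\ell\,\dd\ell=\int_0^k\Big(\int_0^u\zeta(s,\tu)\,\dd s\Big)|\tu_\ell|\,\dd\ell .
\end{equation}
In particular its area is $|\Gamma|=\int_0^k\tu\,u_\ell\,\dd\ell$. Let $\xi$ and $\xi'$ have distribution function $\Theta$ and be independent of each other and of $X$. Put $A=\{\xi+C+\xi'\leq k\}$.

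\begin{lemma}\label{lemma:gamma}
The function $\int_\Gamma\zeta$ belongs to $L^2(0,T;\VV)$, and its $\nu$-integral is absolutely continuous on $[0,T]$. With $\zeta$ and its derivatives evaluated at $(u,\tu)$ on the right-hand sides,
\begin{align}
\nabla\int_\Gamma\zeta&=\int_0^k\zeta\,\big(u_\ell\nabla\tu-\tu_\ell\nabla u\big)\,\dd\ell,\label{eq:grad}\\
\frac{\dd}{\dd t}\int\Big(\int_\Gamma\zeta\Big)\dd\nu&=\int\!\!\int_0^k\big(\zeta_s\,\tu_\ell|\nabla u|^2+\zeta_r\,u_\ell|\nabla\tu|^2\big)\,\dd\ell\,\dd\nu .\label{eq:time}
\end{align}
Moreover $\int|\Gamma(t,\cdot)|\,\dd\nu=M\,\pp(A)$ for all $t$, and
\begin{equation}\label{eq:budget}
\int f\,|\Gamma(0,\cdot)|\,\dd\nu+\int_0^T\!\!\int|\Gamma|\,\dd\nu_K\,\dd t+\int g\,|\Gamma(T,\cdot)|\,\dd\nu=M\,\ee[C\one_A].
\end{equation}
\end{lemma}

\begin{proof}
Put $\Xi(s,r)=\int_0^r\zeta(s,r')\,\dd r'$, so that $\int_\Gamma\zeta=\int_0^k\Xi(u,\tu)u_\ell\,\dd\ell$. Then
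\[
\nabla(\Xi\,u_\ell)=\partial_\ell(\Xi\,\nabla u)+\zeta\,(u_\ell\nabla\tu-\tu_\ell\nabla u).
\]
The product $\Xi\,\nabla u$ vanishes at $\ell=0$ and at $\ell=k$, which proves \eqref{eq:grad}.

The chain rule in time holds for bounded elements of $\WW$, as one sees by mollifying in $t$. The same computation therefore shows that the left-hand side of \eqref{eq:time} equals
\[
\int_0^k\big(\langle\tu_t,\zeta u_\ell\rangle-\langle u_t,\zeta\tu_\ell\rangle\big)\,\dd\ell .
\]
When we insert \eqref{eq:weak}, the two integrals with respect to $\nu_K$ cancel. What is left is the integral of
\[
\nabla\tu\cdot\nabla(\zeta u_\ell)+\nabla u\cdot\nabla(\zeta\tu_\ell)=\partial_\ell\big(\zeta\,\nabla u\cdot\nabla\tu\big)+\zeta_s\tu_\ell|\nabla u|^2+\zeta_ru_\ell|\nabla\tu|^2 .
\]
The first term on the right integrates to zero, and \eqref{eq:time} follows. Taking $\zeta=1$ shows that $\int|\Gamma|\,\dd\nu$ is constant.

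At $t=0$, the function $u_\ell$ is the density of $\xi+f(x)$, and $\tu=\pp_x(\ell+K_T+g(X_T)+\xi'\leq k)$. At $t=T$, by reversibility, $u_\ell$ is the conditional density of $\xi+f(X_0)+K_T$ given $X_T=x$, and $\tu=\pp(\ell+g(x)+\xi'\leq k)$. Hence
\[
|\Gamma(0,x)|=\pp(A\,|\,X_0=x),\qquad|\Gamma(T,x)|=\pp(A\,|\,X_T=x).
\]
For the same reason, the function $\omega(t)=\int\!\int_0^k\ell\,u_\ell\tu\,\dd\ell\,\dd\nu$ satisfies $\omega(T)-\omega(0)=M\,\ee[K_T\one_A]$. In its derivative the gradient terms of \eqref{eq:weak} cancel, so that
\[
\omega'(t)=-\int\!\!\int_0^k\ell\,\partial_\ell(u_\ell\tu)\,\dd\ell\,\dd\nu_K=\int|\Gamma|\,\dd\nu_K .
\]
This proves the remaining assertions.
\end{proof}

We can now prove the general comparison theorem.

\begin{theorem}\label{thm:gen}
In the setting of Section~\ref{sec:set}, assume \eqref{eq:iso} and \eqref{eq:lip}, and let $X$ and $R$ be stationary. If
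\[
f(X_0)\succeq f^*(R_0),\qquad c(X_0)\succeq c^*(R_0),\qquad g(X_0)\succeq g^*(R_0),
\]
then $C\succeq C^*$. In particular $L^D_T\succeq L^*_T$ for every $T>0$.
\end{theorem}

\begin{proof}
We first reduce to \eqref{eq:norm}. The $\rho$-derivatives of $f^*,g^*,c^*$ are integrable and have the form $\theta_1$, $\theta_2$, $\theta_3|b'|$ with $0\leq\theta_i\leq1$. Approximating the $\theta_i$ by smooth compactly supported functions with values in $[0,1]$, we obtain smooth uniform approximations that satisfy \eqref{eq:lip}. After subtraction of a small constant they lie below the original functions, so the assumptions are preserved. We may thus take the starred functions smooth. Next, $f(X_0)\succeq f^*(R_0)$ implies $f\geq\inf f^*$ almost everywhere, and we subtract $\inf f^*$ from both functions. We do the same for $c$ and $g$.

Let $0\leq h\leq1$, $y=\int h\,\dd\nu$ and $z=f^*(y)$, with $f^*(0)=0$. The assumption on $f$ gives
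\begin{equation}\label{eq:bath}
\int fh\,\dd\nu\geq zy-\int(z-f)^+\dd\nu\geq zy-\int_0^M(z-f^*)^+\dd y'=\bar f(y).
\end{equation}
The same holds for $c$ and $g$.

We smooth the indicator of $\Gamma$ with reflected kernels. Let $0<\delta<1/2$, and let $j$ be a smooth even probability density, supported in $(-\delta,\delta)$ and nonincreasing on $[0,\infty)$. For $s,s'\in[0,1]$ put
\[
n^\pm(s,s')=j(s-s')\pm j(s+s')\pm j(2-s-s').
\]
These kernels are symmetric and nonnegative, and $\int_0^1n^+(s,s')\,\dd s'=1$. The kernel $n^-$ vanishes if one of its arguments is $0$ or $1$, and it equals $n^+$ if $\delta\leq s\leq1-\delta$. Also $\partial_sn^\pm=-\partial_{s'}n^\mp$. Define
\begin{align*}
h(t,x,s,r)&=\int_{\Gamma(t,x)}n^+(s,s')\,n^+(r,r')\,\dd s'\dd r',\qquad m=\int h\,\dd\nu,\\
F&=\int\!\!\int_0^kn^-(s,u)\,n^+(r,\tu)\,|\tu_\ell|\,|\nabla u|^2\,\dd\ell\,\dd\nu,\\
G&=\int\!\!\int_0^kn^+(s,u)\,n^-(r,\tu)\,u_\ell\,|\nabla\tu|^2\,\dd\ell\,\dd\nu .
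\end{align*}
Then $0\leq h\leq1$ and $\int_\Sigma h=|\Gamma|$. The fluxes $F$ and $G$ have the sign, regularity and boundary values required in Lemma~\ref{lemma:square}. Equation \eqref{eq:time} says that $m_t=F_s-G_r$. From \eqref{eq:area} we get
\begin{align*}
-m_s&=\int\!\!\int_0^kn^-(s,u)\,n^+(r,\tu)\,|\tu_\ell|\,\dd\ell\,\dd\nu\geq0,\\
-m_r&=\int\!\!\int_0^kn^+(s,u)\,n^-(r,\tu)\,u_\ell\,\dd\ell\,\dd\nu\geq0 .
\end{align*}
For $(s,r)\in[\delta,1-\delta]^2$, equation \eqref{eq:grad} and the Cauchy-Schwarz inequality now show that $\int|\nabla h|\,\dd\nu\leq a_1+a_2$. By \eqref{eq:fiso}, on this smaller square,
\begin{equation}\label{eq:per}
\mathcal I(h)\leq a_1+a_2+\int h\,\dd\nu_\partial .
\end{equation}

We apply Lemma~\ref{lemma:square} to $m^\delta=(1-2\delta)m+\delta M$, which takes values in $(0,M)$. The fluxes, as well as $a_1$ and $a_2$, are then multiplied by $1-2\delta$. By \eqref{eq:per} we have, on $[\delta,1-\delta]^2$,
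\[
\big(I(m^\delta)-(1-2\delta)(a_1+a_2)\big)^+\leq\int h\,\dd\nu_\partial+\big|I(m^\delta)-(1-2\delta)\mathcal I(h)\big| .
\]
The rest of $\Sigma$ has area at most $4\delta$, and there the left-hand side is at most $\max I$.

Let $\delta\downarrow0$. The boundary of $\Gamma(t,x)$ is a null set, so $h\to\one_\Gamma$ almost everywhere. Hence, for almost every $(t,s,r)$, both $I(m^\delta)$ and $\mathcal I(h)$ converge boundedly to $I(\nu\{x:(s,r)\in\Gamma(t,x)\})$. The last term in the display therefore disappears in the limit. For the other terms of \eqref{eq:square} we use $|m^\delta-m|\leq\delta M$, \eqref{eq:bath} and $\int_\Sigma h=|\Gamma|$. We find that the upper limit of the right-hand side of \eqref{eq:square} is at most the left-hand side of \eqref{eq:budget}. Also $p\to M\pp(A)$. Thus
\[
\ee\big[(k-C)\one_A\big]\leq\ee(k-C^*)^+ .
\]
Since $\{C\leq k-2\varepsilon\}\subset A\subset\{C\leq k\}$, letting $\varepsilon\downarrow0$ gives $\ee(k-C)^+\leq\ee(k-C^*)^+$. This holds for every $k>0$, and it is trivial for $k\leq0$.
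\end{proof}

The next theorem contains inequality \eqref{eq:main}.

\begin{theorem}\label{thm:ou}
Let $\Psi\in C^\infty(\rr^d)$ satisfy $\nabla^2\Psi\geq\gamma\,\mathrm{Id}$. Let $D$ be open, with a locally Lipschitz boundary of finite $\pi$-surface area, and assume \eqref{eq:match}. Let $X$ and $Y$ be the stationary processes \eqref{eq:roud} and \eqref{eq:rou}, with $X_0$ distributed as $\pi(\cdot\,|\,D)$. Then for every $T>0$ the following hold.
\begin{itemize}
\item[(i)] $L^D_T\succeq L_T$.
\item[(ii)] Let $f,c,g$ be bounded Borel functions on $\bar D$. Let $f^*,c^*,g^*$ be bounded nonincreasing functions on $[0,\infty)$, with Lipschitz constants at most $1,\gamma,1$. If $f(X_0)\succeq f^*(Y_0)$, $c(X_0)\succeq c^*(Y_0)$ and $g(X_0)\succeq g^*(Y_0)$, then
\[
f(X_0)+\int_0^Tc(X_t)\,\dd t+L^D_T+g(X_T)\ \succeq\ f^*(Y_0)+\int_0^Tc^*(Y_t)\,\dd t+L_T+g^*(Y_T).
\]
\item[(iii)] Let $\Psi(x)=\gamma|x-x_0|^2/2$, and let $\varphi$ be continuous, nondecreasing and strictly concave on $[0,\infty)$. Then $\ee\varphi(L^D_T)=\ee\varphi(L_T)$ if and only if $D$ is a half-space.
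\end{itemize}
\end{theorem}

\begin{proof}
Use $\sigma^2t/2$ as the new time, and put $\kappa=2\gamma/\sigma^2$. Then $X$ is as in Section~\ref{sec:set}, where $e^{-Q}$ is the density of $\pi$ and $\nabla^2Q\geq\kappa\,\mathrm{Id}$. The process $R=\alpha/\gamma-Y$ is the comparison process on $(-\infty,\alpha/\gamma]$ for which $w$ is the $N(0,1/\kappa)$ density. It has $b(\rho)=-\kappa\rho$ and $L^*=L$, and \eqref{eq:match} says that $\int w=M$.

We have $I=\sqrt\kappa\,\Phi'\circ\Phi^{-1}$. The theorem of Bakry and Ledoux \cite{BL} states that, for a probability measure $\pi=e^{-Q}\dd x$ with $\nabla^2Q\geq\kappa\,\mathrm{Id}$, every set $A$ has weighted perimeter at least $I(\pi(A))$. This is \eqref{eq:iso}. The time change multiplies the running costs by $2/\sigma^2$, so \eqref{eq:lip} holds. Theorem~\ref{thm:gen} gives (i) and (ii).

For (iii), write
\[
\varphi(x)=\varphi(0)+\varphi'(\infty)x+\int_{(0,\infty)}\min(x,k)\,(-\dd\varphi'(k)),
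\]
where the measure $-\dd\varphi'$ has full support. In view of (i), equality forces $\ee\min(L^D_T,k)=\ee\min(L_T,k)$ for all $k$, and hence $\ee L^D_T=\ee L_T$. This means that $\nu_\partial(\partial D)=I(M)$. Equality in the Gaussian isoperimetric inequality holds only for half-spaces up to null sets \cite{CK}, so the Lipschitz set $D$ is a half-space. Conversely, if $D$ is a half-space, then the distance from $X$ to $\partial D$ solves \eqref{eq:rou} with $L=L^D$.
\end{proof}

As a consequence, the normal law of \cite{MS} describes the largest possible shortfall of the idle process, even if the domain and the dimension vary with $t$.

\begin{proposition}\label{prop:clt}
Fix $\alpha,\gamma,\sigma$, and let $q_L$ and $\tau$ be as in Section~\ref{sec:prev}. For every $z\in\rr$,
\[
\lim_{t\to\infty}\ \sup_{d,\Psi,D}\ \ee\Big(z-\frac{L^D_t-q_Lt}{\tau\sqrt t}\Big)^+=z\Phi(z)+\Phi'(z),
\]
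where the supremum is over all stationary processes that satisfy the assumptions of Theorem~\ref{thm:ou}.
\end{proposition}

\begin{proof}
By Theorem~\ref{thm:ou}(i), the supremum is attained by $Y$ itself. The function $h'$ in \eqref{eq:ms} is bounded, so $(L_t-q_Lt)/\sqrt t$ is bounded in $L^2$ for $t\geq1$. The central limit theorem of \cite{MS} holds for every starting point, hence also in the stationary regime. Uniform integrability then gives convergence of the expectations.
\end{proof}

Concavity of $\varphi$ cannot be omitted from \eqref{eq:main}. A counterexample is the doubly reflected process of \cite{HMS}, for which $L^D$ is the sum of the idleness and the loss. The argument uses large exponential moments, in the spirit of the counterexample for negative Robin parameters in \cite{FK}.

\begin{proposition}\label{prop:sharp}
Let $d=1$, $\gamma=1$, $\sigma^2=2$, $\Psi(x)=x^2/2$ and $D=(-a,a)$, and let $\alpha$ be given by \eqref{eq:match}. For all sufficiently large $T$ there is a $k$ with $\pp(L^D_T>k)<\pp(L_T>k)$.
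\end{proposition}

\begin{proof}
We have $\Phi(\alpha)=2\Phi(a)-1$, so $\alpha<a$. By \eqref{eq:low}, for every $\beta>0$,
\[
\ee\,e^{\beta L_T}\geq e^{(\beta^2-\alpha\beta)T}\,\ee\,e^{-\beta Y_0}.
\]
For $\theta>0$ let $H(x)=e^{x^2/4}\cosh(\theta x)\geq1$ and $\beta=a/2+\theta\tanh(\theta a)$. Then
\[
H''-xH'=\big(\theta^2+\tfrac12-\tfrac14x^2\big)H,\qquad H'(\pm a)=\pm\beta H(\pm a).
\]
By It\^o's formula, $H(X_t)\exp(\beta L^D_t-(\theta^2+\frac12)t)$ is a supermartingale. Hence $\ee\,e^{\beta L^D_T}\leq H(a)\,e^{(\theta^2+1/2)T}$. As $\theta\to\infty$ we have $\theta^2+\frac12=\beta^2-a\beta+O(1)$, which is eventually smaller than $\beta^2-\alpha\beta$. For such a $\theta$ and all large $T$ we get $\ee\,e^{\beta L^D_T}<\ee\,e^{\beta L_T}$, and the assertion follows.
\end{proof}

\subsection{Other reflected processes}

Theorem~\ref{thm:gen} uses the Gaussian structure only through \eqref{eq:iso}. With the Euclidean isoperimetric inequality it gives the following.

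\begin{theorem}\label{thm:ball}
Let $d\geq2$, and let $D\subset\rr^d$ be a nonempty open set with locally Lipschitz boundary, finite volume and finite surface area. Let $D^*$ be a ball of the same volume. The boundary local times of normally reflected Brownian motion, started from the uniform distribution, satisfy
\[
L^D_T\succeq L^{D^*}_T\quad\mbox{for every $T>0$.}
\]
If $\ee\varphi(L^D_T)=\ee\varphi(L^{D^*}_T)$ for one $T>0$ and one continuous, nondecreasing, strictly concave $\varphi$, then $D$ is a ball.
\end{theorem}

\begin{proof}
Take $Q=0$, let $w(\rho)$ be the area of the sphere of radius $\rho$, and let $\rho_1$ be the radius of $D^*$. Then $b(\rho)=(d-1)/\rho$, and $R$ is the radial part of the reflected Brownian motion in $D^*$. It does not reach $\rho_0=0$, and $L^*=L^{D^*}$. Assumption \eqref{eq:iso} is the Euclidean isoperimetric inequality, so Theorem~\ref{thm:gen} applies. As in the proof of Theorem~\ref{thm:ou}(iii), equality forces $D$ and $D^*$ to have the same surface area, and then $D$ is a ball.
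\end{proof}

Suppose, for instance, that the particle is absorbed when its boundary local time passes an independent threshold. If the threshold has a nonincreasing density on $(0,\infty)$, its distribution function is concave. Theorem~\ref{thm:ball} then says that the ball maximizes the survival probability at every time. An exponential threshold corresponds to the Robin condition. In that special case, and for bounded $D$, the limit $T\to\infty$ and integration over $T$ give back the inequalities of \cite{Bos,Dan} and \cite{BG}.

\end{document}
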